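# Efficiency in Multi-objective Games with Random Tastes: A Tight Reduction to One Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with $d$ objectives, Pareto-Nash equilibria can be arbitrarily inefficient. Suppose that each agent's *taste*, its way of trading off the objectives, is drawn privately and independently from a common distribution. I show that every equilibrium, averaged over tastes, is then a $d$-approximate equilibrium of a single-objective game, and that the factor $d$ is optimal. For nonnegative payoffs, this holds for every distribution of homothetic gross-substitutes tastes (payoffs must be positive if tastes are nonlinear). For nonnegative costs, it holds for linear tastes whose weights are log-concave or, more generally, satisfy the Caplin–Nalebuff condition.

Smoothness arguments therefore bound the factor by which all expected objectives can be improved at once. The worst case is exactly $d+1$ for valid utility games. It is exactly $d^{\delta+1}$ for nonatomic routing with $d\ge2$ objectives, uniformly random weights and polynomial costs of degree $\delta$.

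## 1 Introduction

Agents weigh time, money and health against each other, and they do not all weigh them alike. Multi-objective (MO) games [5, 22] keep these quantities separate. Ismaili [13, 14] asked how efficient their equilibria are, defined a set-valued coordination ratio, and computed it game by game. He called for analytic bounds on whole families, such as routing games. He also identified the obstacle: the smoothness method [17] adds up best-response inequalities, whereas statements of non-domination cannot be added.

This paper obtains such bounds when tastes are random. Averaging an agent's best responses over its taste yields a linear inequality whose coefficients are the same for all agents. These inequalities can be added. The resulting prices of anarchy are listed below, in terms defined in Sections 1 and 2.

| Family | Tastes | One objective | $d\ge2$ objectives |
|---|---|---|---|
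| $(\lambda,\mu)$-smooth payoff games | substitutable | $\le(1+\mu)/\lambda$ | $\le(d+\mu)/\lambda$ |
| Valid utility games | substitutable | $2$ | exactly $d+1$ |
| Valid utility games, public tastes | substitutable | $2$ | exactly $2d$ |
| Smooth cost games, $d\mu<1$ | regular | $\le\lambda/(1-\mu)$ | $\le d\lambda/(1-d\mu)$ |
| Nonatomic routing, degree $\delta$ | regular | $\Theta(\delta/\log\delta)$ | exactly $d^{\delta+1}$ |

Section 2 gives the reduction. Sections 3 and 4 apply it to smooth games and to routing. Earlier work is discussed next to the results it concerns. Appendix A examines the assumptions, and Appendix B contains the proofs.

An *MO game* has agents $i=1,\dots,n$, finite action sets $A^i$, and evaluations $v^i:\prod_jA^j\to\mathbb R^d_+$. Evaluations are either all payoffs or all costs, and extend to mixed profiles by expectation. The *outcome* of a profile $a$ is $u(a)=\sum_iv^i(a)$. Let $\Delta$ be the unit simplex of $\mathbb R^d$, $e_k$ its vertices, and $\mathbf 1$ the all-ones vector. Write $\rho\star z$ for the componentwise product, and $x\ll y$ when $x_k<y_k$ for every $k$.

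**Example 1 (Two shops).** Two shops do not interact. The first chooses between payoffs $(2,1)$ and $(1,M)$, the second between $(1,2)$ and $(M,1)$. Their first options form a Pareto-Nash equilibrium, and are optimal for the weights $(M,1)$ and $(1,M)$ respectively. The outcome is $(3,3)$, although $(M+1,M+1)$ is feasible.

Thus no bound holds for all Pareto-Nash equilibria. In the example, each taste is matched with the worst role for it. The following model removes that correlation.

A *taste* over payoffs is a nonzero function $U:\mathbb R_+^d\to\mathbb R_+$ that is continuous, concave and homogeneous of degree one. An agent maximizes $U$ of its expected payoff vector, as in [16]. Whenever nonlinear tastes occur, evaluations are assumed strictly positive. A taste over costs is linear, $U(x)=w\cdot x$ with $w\ge0$, $w\neq0$, and is minimized. All strategies and selections are measurable.

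**Definition 1 (Equilibrium).** Each agent privately and independently draws a taste $U$ from a distribution $\nu$, and plays a mixed action $\sigma^i(U)$. Let $\bar\sigma^i=\mathbb E\,\sigma^i(U)$. Agent $i$ faces the *menu*
$$X^i=\{v^i(b^i,\bar\sigma^{-i}):b^i\in A^i\}$$
and obtains $x^i(U)=v^i(\sigma^i(U),\bar\sigma^{-i})$. The profile is an *equilibrium* if, for every $i$, $x^i(U)$ is almost surely optimal for $U$ in $\operatorname{conv}X^i$. Its outcome is $y=u(\bar\sigma)=\sum_i\mathbb E\,x^i(U)$.

This is a Bayes-Nash equilibrium in which every response is weakly Pareto-efficient. Efficiency is measured on the objectives themselves.

**Definition 2 (Guaranteed ratios).** A vector $\rho\gg0$ is *guaranteed* for a family if, in each of its games, for every equilibrium outcome $y$ and every outcome $z=u(b)$, some objective $k$ satisfies
$$y_k\ge\rho_kz_k\quad\text{(payoffs)},\qquad z_k\ge\rho_ky_k\quad\text{(costs)}.$$
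The *price of anarchy* is the infimum of the $r$ for which $\mathbf 1/r$ is guaranteed.

This price of anarchy is the Pareto-inefficiency of Aumann and Dombb [1], with objectives in place of agents. Ismaili requires more, namely $y\ge\rho\star z$ for some efficient $z$. No positive $\rho$ meets that requirement in valid utility games, even when all agents have the same taste (Appendix A). Theorem 2(b) recovers it for Cobb–Douglas tastes.

## 2 Reduction to One Objective

The *price index* of a taste is $P(w)=\inf\{w\cdot x:U(x)\ge1\}$, for $w\in\mathbb R^d_+$.

**Definition 3 (Substitutable taste).** A taste is *substitutable* if
$$P(w\wedge w')\,P(w\vee w')\ge P(w)\,P(w')$$
for all $w,w'$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum.

Demand at unit budget is $\nabla\log P$ wherever this gradient exists. Definition 3 is therefore the usual gross-substitutes condition: raising one price does not lower the other demands. It covers:

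- linear tastes $a\cdot x$, for which $P(w)=\min_{k:a_k>0}w_k/a_k$;
- CES tastes $(\sum_ka_kx_k^r)^{1/r}$ with $0<r<1$;
- Cobb–Douglas tastes $\prod_kx_k^{a_k}$ with $a\in\Delta$, including the Nash product.

For prices $p\gg0$, select a maximizer $x$ of $U$ subject to $p\cdot x=1$. Call $\xi(U,p)=p\star x\in\Delta$ the *budget shares*. They do not depend on any game.

**Lemma 1.** *Let $U$ be substitutable and let $X\subset\mathbb R^d_+$ be finite, with strictly positive elements unless $U$ is linear. If $x$ maximizes $U$ on $\operatorname{conv}X$, then for all $q\in\operatorname{conv}X$ and $p\gg0$,*
$$p\cdot x\ \ge\ \sum_k\xi_k(U,p)\,p_kq_k .$$

For costs, an agent who hardly cares about one objective may incur an enormous cost on it. Some condition on $\nu$ is needed.

**Definition 4 (Regular distribution).** A distribution of linear tastes is *regular* if the normalized weights $w/(\mathbf 1\cdot w)$ have a bounded density $g$ on $\Delta$ such that $g^{-1/d}:\Delta\to(0,\infty]$ is convex.

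This is the concavity condition that Caplin and Nalebuff [6] use to prove existence of price equilibria. It holds for every log-concave density on $\Delta$, including the uniform one. By a theorem of Ball [2], not needed below, it also holds when $w$ has a log-concave density on $\mathbb R^d_+$. It places no bound on the ratios $w_k/w_l$.

**Lemma 2.** *Let $X\subset\mathbb R_+^d$ be finite, let $x(w)$ minimize $w\cdot x$ on $\operatorname{conv}X$, and let $s=\mathbb E\,x(w)$.*

*(a) If $\nu$ is regular, there is $p\in\Delta$, depending only on $\nu$, such that $p\cdot s\le d\,p\cdot q$ for all $q\in\operatorname{conv}X$.*

*(b) If the weights are independent with log-concave densities, and $m=\mathbb E\,w$, then $m_ks_k\le m\cdot q$ for all $k$ and all $q\in\operatorname{conv}X$.*

The main result follows from these two lemmas.

**Theorem 1 (Reduction).** *Let $\nu$ be any distribution of substitutable tastes (payoffs), or any regular distribution (costs). There is $p\in\Delta$, depending only on $\nu$, such that in every game, every equilibrium satisfies, for all $i$ and $b^i\in A^i$,*
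$$p\cdot v^i(\bar\sigma)\ \ge\ \tfrac1d\;p\cdot v^i(b^i,\bar\sigma^{-i})\qquad\text{(payoffs)},$$
$$p\cdot v^i(\bar\sigma)\ \le\ d\;p\cdot v^i(b^i,\bar\sigma^{-i})\qquad\text{(costs)}.$$
*That is, $\bar\sigma$ is a $d$-approximate mixed Nash equilibrium of the single-objective game $(p\cdot v^i)_i$. The factor $d$ cannot be lowered in either case.*

Exact aggregation of homothetic consumers is classical when they face budget sets; see Sandomirskiy and Ushchev [21], who also work with $\log P$. Theorem 1 concerns arbitrary menus, which is what games produce. For linear tastes, $s$ is a version of the Steiner point of convex geometry.

A factor $d$ also appears when weighted sums are used to cover a Pareto set [3], but there the algorithm chooses the weights. Ge, Kehne and Vorobeychik [9] bound the distortion of random dictatorship by $O(d^3)$, for normalized vectors and the sum of subjective utilities.

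## 3 Application to Smooth Games

Following Roughgarden [17], objective $k$ is *$(\lambda_k,\mu_k)$-smooth*, with $\lambda_k>0$ and $\mu_k\ge0$, if for all profiles $a,b$,
$$\sum_iv_k^i(b^i,a^{-i})\ge\lambda_ku_k(b)-\mu_ku_k(a)\qquad\text{(payoffs)},$$
$$\sum_iv_k^i(b^i,a^{-i})\le\lambda_ku_k(b)+\mu_ku_k(a)\qquad\text{(costs)}.$$
No relation between different objectives is assumed.

**Theorem 2 (Extension of smoothness).** *Suppose that every objective is smooth.*

*(a) For payoffs and substitutable tastes, the vector $\rho_k=\dfrac{\alpha_k\lambda_k}{1+\alpha_k\mu_k}$ is guaranteed for every positive $\alpha\in\Delta$. With common parameters, the price of anarchy is at most $(d+\mu)/\lambda$.*

*(b) If the tastes are Cobb–Douglas with mean exponents $\alpha$, then with the same formula, $y_k\ge\rho_k\max_bu_k(b)$ for every $k$ simultaneously.*

*(c) For costs and regular $\nu$, if $d\mu_k<1$ for all $k$, the vector $\rho_k=\dfrac{1-d\mu_k}{d\lambda_k}$ is guaranteed.*

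*(d) Suppose instead that each agent privately and independently draws linear weights from its own density on $\Delta$, bounded by $\varphi$ times the uniform density. With common parameters, the price of anarchy is at most $(2\varphi d+\mu)/\lambda$ for payoffs. For costs it is at most $\varphi d\lambda/(1-\varphi d\mu)$, provided $\varphi d\mu<1$.*

Part (d) needs neither a common distribution nor regularity. It uses the bounded-density model of smoothed analysis [4].

As an instance of (c), atomic congestion games with affine costs are $\big(\frac{d^2+3d+1}{2d+1},\frac1{2d+1}\big)$-smooth by [7, Lemma 1]. Under regular tastes, their price of anarchy is thus at most $d(d^2+3d+1)/(d+1)$. This equals $5/2$ for $d=1$.

The Bayesian extensions of smoothness [18, 23] also rely on independent types, but they bound the sum of subjective utilities. That sum can be optimal while the vector of objectives is arbitrarily inefficient, as the cost example in Appendix A shows.

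Part (a) is tight on Vetta's games [24]. Regard a profile as a subset of the disjoint union of the $A^i$. An MO game is a *valid utility game* if each $u_k$ extends to a nondecreasing submodular set function with $u_k(\emptyset)=0$ and $v^i_k(a)\ge u_k(a)-u_k(a^{-i})$.

For these games, privacy and independence can also be dropped. Call tastes *public* if they have any joint law with identical marginals and are revealed before play. For each realization, agents play an arbitrary mixed equilibrium for their tastes, and $y$ is the expected outcome. The realized profiles are then weak Pareto-Nash equilibria of the mixed extension, in Shapley's sense.

**Theorem 3 (Valid utility games).** *Over all valid utility games and all distributions of substitutable tastes, the guaranteed ratios are exactly the $\rho\in(0,1)^d$ with*
$$\sum_k\frac{\rho_k}{1-\rho_k}\le1 .$$
*With public tastes, they are exactly the $\rho\gg0$ with $\sum_k\rho_k\le\frac12$. The prices of anarchy are $d+1$ and $2d$, respectively.*

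## 4 Application to Selfish Routing

Consider a directed network with finitely many commodities. Each commodity is a continuum of travellers whose weights are distributed according to $\nu$, as in Dial's traffic assignment model [8]. On objective $k$, the cost of each link is a polynomial in its total flow, with nonnegative coefficients and degree at most $\delta_k$.

At equilibrium, almost every traveller takes a route of least weighted cost. The outcome of a flow is its vector of total costs. Flows are deterministic here, so privacy plays no role.

Put $\theta_0=1$ and $\theta_\delta=(\delta+1)^{-1/\delta}$ for $\delta\ge1$. Define the increasing bijection of $\mathbb R_+$
$$\psi_\delta(t)=\begin{cases}t^{1/(\delta+1)}&\text{if }t\le\theta_\delta^{\delta+1},\\[2pt] t+\theta_\delta-\theta_\delta^{\delta+1}&\text{otherwise.}\end{cases}$$

**Theorem 4 (Routing).**

*(a) If $d\ge2$ and $\nu$ is regular, the vector $\rho_k=d^{-(\delta_k+1)}$ is guaranteed.*

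*(b) If the weights are independent with log-concave densities, then $\rho\gg0$ is guaranteed whenever*
$$\sum_k\psi_{\delta_k}(\rho_k)\le1 .$$

*(c) If the weights are uniform on $\Delta$, this condition is necessary and sufficient.*

*In particular, for $d\geq2$ and a common degree $\delta$, the price of anarchy is at most $d^{\delta+1}$ for every regular distribution, with equality for the uniform one.*

For $d=1$, the condition gives the classical bounds [19, 20]: $4/3$ for affine costs and $\Theta(\delta/\log\delta)$ in general. A second congestible objective makes the dependence on the degree exponential.

**Example 2.** Let the weights be uniform. With affine travel times and flow-independent monetary costs, the equation $\psi_1(t)+\psi_0(t)=1$ gives a price of anarchy of $8/3$. With two affine objectives it is $4$. With two quartic objectives it is $32$, against about $2.15$ for one.

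Earlier bounds for heterogeneous travellers treat time and money with finitely many values of time [10, 11], or depend on the range of the travellers' biases [12, 15]. Theorem 4 allows any number of congestible objectives and unbounded exchange rates between them. For affine costs, $d^2$ is the bound of Christodoulou, Koutsoupias and Spirakis [7] for $d$-approximate equilibria. Part (c) shows that exact equilibria with uniform tastes approach it.

## 5 Prospects

I do not know whether the whole region of Theorem 4(b) is guaranteed for every regular distribution; part (a) gives one point of its boundary. The exact constant for atomic congestion games is also open. Extending the reduction to auctions and Cournot competition will require handling evaluations of both signs.

## A Why Assumptions Are Needed

Example 1 shows that tastes cannot be assigned to agents arbitrarily. Its objectives are $(1,0)$-smooth, as are those of the next two examples.

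**Complements.** In Example 1, give both shops the taste $(x_1^{-r}+x_2^{-r})^{-1/r}$, for any fixed $r>0$. The first shop's optimal lottery $x$ satisfies either $x_2=1$ or the first-order condition $(M-1)x_2^{-r-1}\ge x_1^{-r-1}$. Hence $x_2\le2M^{1/(1+r)}$. By symmetry $y_k\le2+2M^{1/(1+r)}=o(M)$ for both $k$. Within the CES family, substitutability is therefore the exact threshold for a bounded price of anarchy.

**Polarized tastes over costs.** One agent has the menu $\{(1,1),(M,0),(0,M)\}$ with $M>1$. Its weights are $(1,M)$ or $(M,1)$, with equal probability. Its subjective cost is optimal, yet $y=(M/2,M/2)$ while $(1,1)$ is feasible.

**The stronger ratio of [13].** Two agents each choose one of two markets, worth $(0,3)$ and $(\frac14,1)$. A market is shared equally among those who choose it, so this is a valid utility game. With the common taste $x_1+x_2$, both choosing the first market is an equilibrium, and $y=(0,3)$. The only efficient outcome is $z=(\frac14,4)$, so $y\ge\rho\star z$ forces $\rho_1=0$.

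## B Proofs

### B.1 Proof of Lemma 1

Rescaling the objectives preserves substitutability and budget shares, so assume $p=\mathbf 1$. Then $\xi=\xi(U,\mathbf 1)$ maximizes $U$ on $\Delta$, and $P(\mathbf 1)=1/U(\xi)$. The claim becomes $\mathbf 1\cdot x\ge\xi\cdot q$.

Suppose first that $U$ is linear with coefficients $a$, and $a\cdot x=0$. Then $q$ vanishes on the support of $a$, which contains the support of $\xi$, and the claim holds.

In every other case there is $w\ge0$ with
$$w\cdot q\le w\cdot x=P(w)\,U(x),\qquad w\cdot x>0 .$$
For linear $U$, take $w=a$. Otherwise $x\gg0$ and $U(x)>0$. Let $w\ne0$ separate $\operatorname{conv}X$ from the convex set $\{x':U(x')>U(x)\}$. This set is upward closed, so $w\ge0$. It contains $(1+\varepsilon)x$ for all $\varepsilon>0$, so the separating level is $w\cdot x$. Homogeneity then gives $P(w)=w\cdot x/U(x)$.

Testing $\xi/U(\xi)$ and $x/U(x)$ in the definition of $P$ shows that, for all $w'\ge0$,
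$$P(w')\le P(\mathbf 1)\;w'\cdot\xi,\qquad P(w')\le P(w)\,\frac{w'\cdot x}{w\cdot x}.\tag{1}$$

Fix an objective $l$. Let $S=\{k:w_k\le w_l\}$, let $T$ be its complement, and put
$$\gamma=\frac{\sum_{k\in S}w_kx_k}{w\cdot x},\qquad\beta=\sum_{k\in S}\xi_k .$$

*Claim: $\gamma\ge\beta$.* This is clear if $T$ is empty. Otherwise scale $w$ so that $w_k\le1$ on $S$ and $w_k>1$ on $T$, and take $1<\tau\le\min_{k\in T}w_k$. Write vectors as an $S$-part followed by a $T$-part. Apply Definition 3 to the pair $w$, $(\tau w_S,\tau\mathbf 1)$, and then to the pair $(w_S,\tau\mathbf 1)$, $\mathbf 1$:
$$P(\tau w_S,w_T)\,P(w_S,\tau\mathbf 1)\ge\tau\,P(w)\,P(w_S,\mathbf 1),$$
$$P(\mathbf 1,\tau\mathbf 1)\,P(w_S,\mathbf 1)\ge P(w_S,\tau\mathbf 1)\,P(\mathbf 1).$$
Both $P(w_S,\mathbf 1)$ and $P(w_S,\tau\mathbf 1)$ are at least $P(w)/\max_kw_k>0$. Multiplying and cancelling them gives
$$P(\tau w_S,w_T)\,P(\mathbf 1,\tau\mathbf 1)\ge\tau\,P(w)\,P(\mathbf 1).$$
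By (1), it follows that
$$\big(1+(\tau-1)\gamma\big)\big(1+(\tau-1)(1-\beta)\big)\ge\tau .$$
Subtract $1$, divide by $\tau-1$, and let $\tau\downarrow1$. This proves the claim.

Consequently, for every $l$,
$$w_l\,(\mathbf 1\cdot x)\ \ge\ \sum_{k\in S}w_kx_k\ \ge\ \xi_l\,(w\cdot x).$$
Multiply by $q_l$ and sum over $l$ to obtain $(w\cdot q)(\mathbf 1\cdot x)\ge(\xi\cdot q)(w\cdot x)$. Since $w\cdot q\le w\cdot x$ and $w\cdot x>0$, the lemma follows. ∎

### B.2 Proof of Lemma 2

Let $h(w)=\min_{x\in X}w\cdot x$ on $\mathbb R_+^d$. This function is concave, nondecreasing and Lipschitz, and $0\le h(w)\le w\cdot q$. Outside finitely many hyperplanes the minimizer is unique and equals $\nabla h(w)$. Hence $s=\mathbb E\,\nabla h(w)$, which depends only on the law of the direction of $w$.

**(a)** The idea is to choose the length of $w$ so that translation has a controlled effect on the density. Write $w=r\omega$ with $r>0$ and $\omega\in\Delta$, and set
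$$G(w)=c\,r\,g(\omega)^{-1/d}.$$
As the perspective of a convex function, $G$ is convex and homogeneous, hence subadditive. Volume is proportional to $r^{d-1}dr\,d\omega$, and
$$\int_0^\infty e^{-rG(\omega)}r^{d-1}dr=(d-1)!\,c^{-d}g(\omega).$$
For a suitable $c>0$, therefore, $e^{-G}$ is a probability density on $\mathbb R^d_+$ whose direction has density $g$. Draw $w$ from it.

Given $\omega$, the variable $G(w)$ has the Gamma law of shape $d$, so $\mathbb E\,G(w)=d$. Since $g$ is bounded, $r$ is at most a constant times $G(w)$. Thus $p=\mathbb E\,w$ is finite and nonzero, and Jensen's inequality gives $G(p)\le d$.

For $t>0$, subadditivity gives $G(w+tp)\le G(w)+td$. Hence
$$\mathbb E\,h(w+tp)\ \le\ e^{td}\int_{\mathbb R^d_+}h(w+tp)\,e^{-G(w+tp)}\,dw\ \le\ e^{td}\,\mathbb E\,h(w).$$
The last step uses $h\ge0$ and $\mathbb R^d_++tp\subseteq\mathbb R^d_+$. Subtract $\mathbb E\,h(w)$, divide by $t$, and let $t\downarrow0$. By dominated convergence,
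$$p\cdot s\le d\,\mathbb E\,h(w)\le d\,p\cdot q .$$
Finally, normalize $p$ to lie in $\Delta$.

**(b)** Let $F$ be the distribution function of $w_k$. The survival function $\bar F=1-F$ of a log-concave density is log-concave. As $\bar F(0)=1$, it satisfies $\bar F(t+t')\le\bar F(t)\bar F(t')$. Therefore
$$m_k=\int_0^\infty\bar F\le t+\bar F(t)\,m_k,$$
that is, $F(t)\le t/m_k$. So $w_k$ stochastically dominates the uniform law on $[0,m_k]$.

Condition on the other weights $w_{-k}$. Since $\partial_kh$ is nonincreasing in $w_k$ and $h\ge0$,
$$m_k\,\mathbb E[\partial_kh\mid w_{-k}]\le\int_0^{m_k}\partial_kh(t,w_{-k})\,dt\le h(m_k,w_{-k})\le m_kq_k+\sum_{l\ne k}w_lq_l .$$
Taking expectations proves (b). ∎

**Remark.** Uniform weights on $\Delta$ are normalized independent standard exponentials, so (b) applies to them with $m=\mathbf 1$. If $h$ vanishes whenever some $w_k=0$, integration by parts against these exponentials gives
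$$s_k=\mathbb E\,h(w)\quad\text{for every }k.\tag{2}$$

### B.3 Proof of Theorem 1

Note that $v^i(\bar\sigma)=\mathbb E\,x^i(U)$. For costs, the assertion is Lemma 2(a) applied to $X^i$.

For payoffs, let $C$ be the convex cone generated by the pairs $\big(v^i(\bar\sigma),\,v^i(b^i,\bar\sigma^{-i})\big)$, over all games, equilibria for $\nu$, agents and actions. Average Lemma 1 over $U$. Every generator $(s,q)$, and by linearity every $(s,q)\in C$, satisfies
$$p\cdot s\ge\sum_k\mathbb E[\xi_k(U,p)]\,p_kq_k\qquad\text{for all }p\gg0 .$$
Taking $p_k=1/q_k$ yields
$$\sum_k\frac{s_k}{q_k}\ge1\qquad\text{for all }(s,q)\in C\text{ with }q\gg0 .\tag{3}$$
Hence the convex cone $\{q-ds:(s,q)\in C\}$ contains no strictly positive vector. Separating it from the open positive orthant gives $p\in\Delta$ with $p\cdot q\le d\,p\cdot s$ throughout $C$.

One agent suffices for optimality.

- *Payoffs.* Take the menu $\{\mathbf 1,(1+\varepsilon)e_1,\dots,(1+\varepsilon)e_d\}$ and the taste $x_k$, with $k$ uniform. Then $s=(1+\varepsilon)\mathbf 1/d$.
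- *Costs.* Take the menu $\{\mathbf 1,Me_1,\dots,Me_d\}$ and uniform weights. By (2), $s\to d\,\mathbf 1$ as $M\to\infty$.

Comparison with $q=\mathbf 1$ excludes any smaller factor, whatever $p$ is. ∎

### B.4 Proof of Theorem 2

Fix $z=u(b)$ and let $D=\sum_iv^i(b^i,\bar\sigma^{-i})$. Averaging smoothness over $a\sim\bar\sigma$ gives $D_k\ge\lambda_kz_k-\mu_ky_k$ for payoffs, and $D_k\le\lambda_kz_k+\mu_ky_k$ for costs.

**(a)** If $y\ll\rho\star z$, then $y_k<\alpha_k(\lambda_kz_k-\mu_ky_k)\le\alpha_kD_k$ for all $k$. Thus $D\gg0$ and $\sum_ky_k/D_k<1$. Since $(y,D)\in C$, this contradicts (3). For the last assertion take $\alpha=\mathbf 1/d$.

**(b)** The budget shares of a Cobb–Douglas taste equal its exponents, for every $p$. Let $p\to e_k$ in Lemma 1, average over tastes, and sum over agents. This gives
$$y_k\ge\alpha_kD_k\ge\alpha_k(\lambda_kz_k-\mu_ky_k).$$
Choose $b$ to maximize $u_k$, separately for each $k$.

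**(c)** If $z\ll\rho\star y$, then $D\ll y/d$. But summing Theorem 1 over agents gives $p\cdot y\le d\,p\cdot D$, a contradiction.

**(d)** Let $s$ be an agent's mean choice and $q$ an element of its menu.

For costs, $x(w)$ is nonnegative and almost everywhere unique. So $s$ is at most $\varphi$ times the mean choice under uniform weights. Lemma 2(b) then gives $\mathbf 1\cdot s\le\varphi d\;\mathbf 1\cdot q$.

For payoffs and $w\in\Delta$, we have $\mathbf 1\cdot x(w)\ge w\cdot x(w)\ge w\cdot q$. Also $\Pr[w_l\le t]\le\varphi dt$, so $\mathbb E\,w_l\ge1/(2\varphi d)$. Hence $\mathbf 1\cdot s\ge\mathbf 1\cdot q/(2\varphi d)$.

In both cases, sum over agents and insert the bound on $D$. ∎

### B.5 Proof of Theorem 3

**Sufficiency.** Fix $z=u(b)$. Write $u_k(x\mid B)=u_k(B\cup\{x\})-u_k(B)$ and $b^{<i}=\{b^1,\dots,b^{i-1}\}$. Put
$$g^i_k=u_k(b^i\mid b^{<i}),\qquad\tilde g^i_k(a)=u_k(b^i\mid a\cup b^{<i}).$$
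Submodularity and validity give $\tilde g^i_k(a)\le g^i_k$ and $\tilde g^i_k(a)\le v^i_k(b^i,a^{-i})$. Telescoping gives $\sum_ig^i_k=z_k$ and $\sum_i\tilde g^i_k(a)\ge z_k-u_k(a)$. So the differences $g^i_k-\tilde g^i_k(a)$ are nonnegative and sum to at most $u_k(a)$. For any numbers $c^i\in[0,1]$, therefore,
$$\sum_ic^i\,v^i_k(b^i,a^{-i})\ \ge\ \sum_ic^ig^i_k-u_k(a).\tag{4}$$
With $c^i=1$, this is the known $(1,1)$-smoothness [17, 24]. Theorem 2(a) then settles private tastes.

For public tastes, suppose $y\ll\rho\star z$. Then $z\gg0$, so put $p_k=1/z_k$. Let $\sigma$ be the equilibrium played at realized tastes $U^1,\dots,U^n$. Lemma 1 and (4), with $c^i=\xi_k(U^i,p)$, give
$$p\cdot u(\sigma)\ge\sum_kp_k\sum_i\xi_k(U^i,p)\,g^i_k-p\cdot u(\sigma).$$
The $g^i_k$ are deterministic, and $\mathbb E\,\xi(U^i,p)$ is the same point of $\Delta$ for all $i$. Taking expectations yields $2\,p\cdot y\ge1$. Hence $\sum_k\rho_k>\sum_ky_k/z_k\ge\frac12$.

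**Necessity.** Fix a positive $\alpha\in\Delta$, and let the taste be $x_k$ with probability $\alpha_k$. Each of $n$ agents chooses either its own market, worth $\mathbf 1$, or one of $d$ common markets. Common market $k$ is worth $W_ke_k$ and is shared equally among those who choose it. This is a valid utility game. Sending one agent to each common market, and the others to their own, gives $z_k=n-d+W_k$.

For private tastes, put
$$W_k=\frac{n\alpha_k}{1-(1-\alpha_k)^n},$$
and let agents of taste $x_k$ choose common market $k$. Their expected share is $W_k\,\mathbb E\big[1/(1+\mathrm{Bin}(n-1,\alpha_k))\big]=1$, so this is an equilibrium. It has $y_k=n\alpha_k$, and $y_k/z_k\to\alpha_k/(1+\alpha_k)$ as $n\to\infty$.

For public tastes, give all agents the same random taste and put $W_k=n$. The same behaviour is an equilibrium, and $y_k/z_k\to\alpha_k/2$.

If $\rho$ violates the relevant condition of the theorem, $\alpha$ can be chosen so that these limits are below $\rho_k$ for every $k$. ∎

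### B.6 Proof of Theorem 4

**Sufficiency.** Let $f$ be an equilibrium flow with outcome $y$, and $f'$ a feasible flow with outcome $z$. Let $\ell_e$ be the vector cost of link $e$, and put $D=\sum_ef'_e\,\ell_e(f_e)$.

The menu of a commodity consists of its route costs at $f$. The vector $y$ is the demand-weighted sum of the mean choices. The vector $D$ is the demand-weighted sum of points in the convex hulls of the menus. Lemma 2 therefore gives
$$p\cdot y\le d\,p\cdot D\ \ \text{in case (a)},\qquad m_ky_k\le m\cdot D\ \ \text{for all $k$ in case (b)}.\tag{5}$$

The next step is the standard smoothness calculation for polynomials. If $\ell$ has nonnegative coefficients and degree at most $\delta$, and $\lambda\ge1$, then for all $x,x'\ge0$,
$$x'\ell(x)\le\lambda\,x'\ell(x')+\mu\,x\ell(x),\qquad\mu=\max_{0\le\beta\le1}\big(\beta-\lambda\beta^{\delta+1}\big).$$
This follows from monotonicity when $x'\ge x$, and from $\ell(\beta x)\ge\beta^\delta\ell(x)$ when $x'=\beta x<x$.

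Given $t>0$, take $\beta_*=\min\{t^{1/(\delta+1)},\theta_\delta\}$ and $\lambda=1/((\delta+1)\beta_*^\delta)\ge1$. The maximum is attained at $\beta_*$, and $\lambda t+\mu=\psi_\delta(t)$. Summing over links shows that
$$z\ll\rho\star y\quad\Longrightarrow\quad D_k<\psi_{\delta_k}(\rho_k)\,y_k\ \text{ for all }k.\tag{6}$$

In case (a), $1/d\le1/2\le\theta_{\delta_k}$, so $\psi_{\delta_k}(\rho_k)=1/d$, and the conclusion of (6) contradicts (5). In case (b), it combines with (5) to give
$$m\cdot D<\sum_k\psi_{\delta_k}(\rho_k)\,m_ky_k\le m\cdot D,$$
again a contradiction. Sufficiency in (c) is a special case of (b).

**Necessity in (c).** Suppose $\sum_k\psi_{\delta_k}(\rho_k)>1$. Choose a positive $\alpha\in\Delta$ with $\alpha_k<\psi_{\delta_k}(\rho_k)$ for all $k$. Represent the weights as independent standard exponentials.

*The network.* Let $M$ be a large integer and $n=dM$. For each position $j\in\mathbb Z_n$ and each lane $k\in\{1,\dots,d\}$, create a *station* $(j,k)$ made of two parallel links:

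- a variable link of cost $\alpha_k(x/L_k)^{\delta_k}e_k$ at flow $x$, where $L_k>0$ is fixed below;
- a constant link of cost $\alpha_ke_k$.

All other links are free. A *step* leads from the exit of $(j,k)$ to the entrance of $(j+1,k)$. For $k<d$, a *jump* leads from the exit of $(j,k)$ to the entrance of $(j+M,k+1)$.

Commodity $j\in\mathbb Z_n$ has unit demand. Its origin is linked to the stations $(j,k)$ of all lanes. The stations $(j+(d-1)M,k)$ of all lanes are linked to its destination.

*The menu.* Suppose for now that each station of lane $k$ costs $\alpha_ke_k$, and let $h(w)$ be the least weighted cost of a route.

- A route with $d-1$ jumps visits every lane. It costs at least $w\cdot\alpha$, with equality if it makes no steps.
- A route with $i<d-1$ jumps makes a number of steps congruent to $(d-1-i)M$ modulo $n$, hence at least $M$ steps.
- For each $k$, some route stays in lane $k$.

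It follows that
$$\min\{w\cdot\alpha,\ M\min_k\alpha_kw_k\}\le h(w)\le w\cdot\alpha,$$
and that $h(w)=0$ whenever some $w_k=0$. Put $H=\mathbb E\,h(w)>0$. By dominated convergence, $H\to1$ as $M\to\infty$. By (2), the mean cost of the chosen route is $H$ on every objective. So this route visits $H/\alpha_k$ stations of lane $k$ on average.

*The equilibrium.* Let the travellers of commodity $0$ take these optimal routes, using variable links only. Let commodity $j$ use the same routes rotated by $j$. Every variable link of lane $k$ then carries flow $H/\alpha_k$.

Set $L_k=H/\alpha_k$. Both links of each station of lane $k$ now cost $\alpha_ke_k$, as supposed. The flow is therefore an equilibrium, with $y_k=nH$.

*A better flow.* Send every traveller along the route with $d-1$ jumps and no steps, so that each station carries one unit. Let $\beta_k=\min\{\theta_{\delta_k},\alpha_k/H\}$. In each station of lane $k$, put $\beta_kL_k\le1$ on the variable link and the rest on the constant link. Then
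$$\frac{z_k}{y_k}=\beta_k^{\delta_k+1}+\frac{\alpha_k}H-\beta_k=\psi_{\delta_k}^{-1}\!\Big(\frac{\alpha_k}H\Big).$$
As $M\to\infty$, this tends to $\psi_{\delta_k}^{-1}(\alpha_k)<\rho_k$. Hence $z\ll\rho\star y$ for large $M$, and $\rho$ is not guaranteed. ∎
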